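# EXACT MINIMAX CONSTANTS FOR DENSITY ESTIMATION BY ORTHOGONAL SERIES UNDER SLOW POLYNOMIAL AND HARMONIC STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## Summary

A marginal density whose coefficients satisfy a tail condition of smoothness $s$ is estimated from a strictly stationary sequence with strong mixing numbers bounded by $a(k)\sim ck^{-\beta}$, $0<\beta\le1$. The summability condition of Ahmad (1982) is thus dropped. If $\beta<(2s-1)/(2s+1)$, the minimax integrated mean square error is asymptotic to $G_\beta D^2cn^{-\beta}$, where $D>0$ is the diameter of the class of densities and $G_\beta$ is explicit. This holds for every basis admitted by Ahmad. If $\beta=1$ and the basis is trigonometric or Hermite, the minimax error is asymptotic to the Pinsker-type risk of $n/(c\ln n)$ independent observations. For these two bases we also find the exact risk of the best linear estimate, which is never asymptotically minimax, and, for the remaining $\beta$, the order of the minimax risk but not its constant.

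*Key words and phrases:* Density estimation, strong mixing, long range dependence, minimax risk, exact constants.

## 1. Introduction

Let $\{\phi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(S)$, where $S$ is an interval, and let $f=\sum\theta_j\phi_j$ be a square integrable density. Since Čencov [3], the usual estimate of $f$ from $X_1,\dots,X_n$ has been

$$\hat f=\sum_{j=0}^q\hat\theta_j\phi_j,\qquad \hat\theta_j=n^{-1}\sum_{t=1}^n\phi_j(X_t).\tag{1.1}$$

We attach to the basis frequencies $0\le\omega_0\le\omega_1\le\cdots\to\infty$, with $\omega_1\ge1$, and assume throughout that

$$\sum_{\omega_j\le\omega}\phi_j^2(x)\le C\omega,\qquad x\in S,\ \omega\ge1.\tag{1.2}$$

For $s,L>0$ let $\mathcal F$ be the class of square integrable densities with

$$\sum_{j\ge q}\theta_j^2\le L\omega_q^{-2s},\qquad q\ge1.\tag{1.3}$$

This class is convex and bounded in $L^2$. We denote its diameter by $D$ and write $p=2s+1$. Two bases satisfying (1.2), see (3.3), receive special attention:

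* **(T)** the trigonometric basis of $L^2(0,1)$, with $\omega_j=2\pi\lceil j/2\rceil$;
* **(H)** the Hermite functions on the line, with $\omega_j=(2j+1)^{1/2}$.

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with marginal density $f$. Its mixing number $\alpha(k)$ is the supremum of $|\mathrm P(AB)-\mathrm P(A)\mathrm P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$.

Ahmad [1] assumes that $|\phi_j|\le C(j+1)^{-\gamma}$, $0\le\gamma<1/2$, and $\sum_{j>q}\theta_j^2=O(q^{-r+1-2\gamma})$. For $r>1-2\gamma$ these conditions give (1.2) and (1.3) with $\omega_j=(j+1)^{1-2\gamma}$ and $p=r/(1-2\gamma)$. His Theorem 2.1 states that, for suitable $q$,

$$\mathrm E\|\hat f-f\|^2=O(n^{-2s/p})\quad\text{if}\quad\sum\alpha(k)<\infty.\tag{1.4}$$

His Remark 2.2 adds a factor $\ln n$ when $\alpha(k)=O(1/k)$.

Variance bounds proportional to sums of mixing numbers were later given by Viennet [17] for absolutely regular sequences and by Rio [16, Chapter 1] under strong mixing. Dedecker and Merlevède [8] treat long range dependence for related coefficients. When $\alpha(k)=O(k^{-\beta})$, bounds of this kind give

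$$O(n^{-2s\beta/p})\quad(\beta<1),\qquad O\big((n^{-1}\ln n)^{2s/p}\big)\quad(\beta=1).\tag{1.5}$$

These are the best rates we know of in the literature under these assumptions. Deb and Mukherjee [6] bound empirical processes under non-summable mixing, and Lovas and Tukora [14] study median-of-means density estimates under strong mixing.

Exact minimax constants go back to Pinsker [15] and, for densities, to Efromovich and Pinsker [10]. Ermakov [11] found the constant for tail classes like (1.3) in Gaussian noise. Butucea and Neumann [2] showed that the constants of the independent case persist for discretely observed diffusions.

Our aim is to remove the summability condition from (1.4) and to find what can then be achieved, including the constant. Fix a nonincreasing sequence

$$a(k)\sim ck^{-\beta},\qquad c>0,\quad0<\beta\le1.$$

Let $\mathcal P$ consist of all strictly stationary sequences with $f\in\mathcal F$ and $\alpha(k)\le a(k)$ for $k\ge1$. Nothing else is assumed about joint distributions. Put

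$$R_n=\inf_{\tilde f}\sup_{\mathcal P}\mathrm E\|\tilde f-f\|^2,\qquad\beta_0=\frac{2s-1}{2s+1},$$

the infimum being over all estimates based on $X_1,\dots,X_n$.

Section 2 gives the exact asymptotics of $R_n$ for $\beta<\beta_0$. For $\beta_0\le\beta<1$ it gives an upper bound, which has the right order for (T) and (H). These results improve (1.5) by a power of $n$ for every $\beta<1$. Section 3, restricted to (T) and (H), gives the exact asymptotics of $R_n$ for $\beta=1$, and of the linear minimax risk for $0<\beta\le1$. Section 4 contains concluding remarks.

The letter $C$ denotes varying constants, and remainder terms are uniform over $\mathcal P$. We use the inequality of Dehling and Philipp [9]: if $U$ and $U'$ are bounded random elements of a separable Hilbert space, measurable with respect to $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$ respectively, then

$$|\mathrm E\langle U,U'\rangle-\langle\mathrm EU,\mathrm EU'\rangle|\le C_0\,\alpha(k)\|U\|_\infty\|U'\|_\infty,\tag{1.6}$$

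where $C_0$ is an absolute constant. A *run* is a set of consecutive observations.

## 2. Integrated mean square error under slow mixing

For $0<\beta<1$ define

$$J=\int_0^1\frac{dy}{(1+y^{1+\beta})^2},\qquad z=\max\Big\{\frac1{4J},\frac\beta{1+\beta}\Big\},\qquad G_\beta=z^{-\beta}\Big\{2(1+\beta)J-\frac\beta{2z}\Big\}.$$

Since $J>1/2$, we have $z<1/2$.

**THEOREM 2.1.** *Assume (1.2), $D>0$ and $0<\beta<\beta_0$. Then*

$$R_n\sim G_\beta\,D^2\,c\,n^{-\beta}.\tag{2.1}$$

*Remark 2.1.* The basis, $s$ and $L$ enter (2.1) only through $D$. For (T) with $2L\le(2\pi)^{2s}$, the densities $1\pm L^{1/2}(2\pi)^{-s}\phi_1$ show that $D^2=4L(2\pi)^{-2s}$. When $z=1/(4J)$ we have $G_\beta=(4J)^{1+\beta}/2$. For example, $G_{1/2}\approx1.78$.

Three lemmas are needed. The first uses the method by which von Bahr–Esseen inequalities are proved in [7]. Write $\Sigma(x)=1+\sum_{1\le k\le x}\alpha(k)$.

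**LEMMA 2.1.** *Let $\xi_t=\xi(X_t)$ be centered, with values in a separable Hilbert space and $\|\xi_t\|\le1$. Put $S_m=\xi_1+\dots+\xi_m$. Then*

$$\mathrm P(\|S_m\|>x)\le Cm\,\Sigma(x)/x^2,\qquad x>0.$$

*In particular, this probability is at most $Cmx^{-1-\beta}$ if $\alpha\le a$ and $\beta<1$.*

PROOF. Let $F(u)=\|u\|^2/2$ for $\|u\|\le x$, and $F(u)=x\|u\|-x^2/2$ otherwise. Its gradient $h$ is the projection on the ball of radius $x$, and is 1-Lipschitz. Hence

$$F(S_t)\le F(S_{t-1})+\langle h(S_{t-1}),\xi_t\rangle+1/2.$$

With $k_0=\lceil x\rceil$ and $S_t=0$ for $t\le0$, write

$$h(S_{t-1})=h(S_{t-k_0})+\sum_{k=1}^{k_0-1}\{h(S_{t-k})-h(S_{t-k-1})\}.$$

The first term has norm at most $x$ and the others at most 1. Apply (1.6) to each term. Since $x\alpha(k_0)\le\Sigma(x)$, we get $\mathrm EF(S_m)\le Cm\Sigma(x)$, and Markov's inequality gives the first claim. The second follows for $x\ge1$ and is trivial for $x<1$. QED.

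The least favorable sequences are built from the infinite server queue, a familiar model of long memory (Cox [5]). Let $b(0),b(1),\dots$ be a convex sequence decreasing to zero. Put $\nu_l=b(l-1)-2b(l)+b(l+1)$, so that

$$b(k)=\sum_{l\ge1}\nu_l(l-k)_+.$$

On each set of $l$ consecutive integers place an independent Poisson number, with mean $\nu_l$, of *spells*. Then $b(k)$ is the mean number of spells covering both $0$ and $k$. Give each spell an independent mark whose law depends only on its length.

**LEMMA 2.2.** *Let $X_t$ be a fixed function of the marks of the spells covering $t$ and of an independent uniform variable attached to $t$. Then $\{X_t\}$ is strictly stationary and $\alpha(k)\le b(k)$. Consequently $\alpha\le a$ if $b(k)\le c'k^{-\beta}$ for $k\ge1$, where $c'<c$, and $b(0)$ is below a positive constant depending only on $a$ and $c'$.*

PROOF. Stationarity is clear. Let $\mathcal S$ be the collection of marked spells covering both $0$ and $k$. Events $A$ and $B$ as in the definition of $\alpha(k)$ are independent given $\mathcal S$. Their covariance is therefore that of $\mathrm P(A|\mathcal S)$ and $\mathrm P(B|\mathcal S)$. Each of these variables lies in $[0,1]$ and is constant on $\{\mathcal S=\emptyset\}$, so its variance is at most $\mathrm P(\mathcal S\ne\emptyset)\le b(k)$. Thus $\alpha(k)\le b(k)$. For the last claim use $c'k^{-\beta}\le a(k)$ for large $k$, and $b(k)\le b(0)$ for the others. QED.

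Let $B^*(x)=x^{-\beta}$ on $(0,z]$. Continue $B^*$ along its tangent at $z$ until it vanishes, at $z(1+\beta)/\beta\ge1$, and by zero thereafter. On $(0,1)$ put

$$w(x)=-(B^*)'(x)=\beta\min(x,z)^{-1-\beta},\qquad\delta(x)=\frac{w(1-x)}{w(x)+w(1-x)}.$$

Set $\delta=0$ on $(-\infty,0]$ and $\delta=1$ on $[1,\infty)$. Then $\delta$ is nondecreasing, $\delta(x)+\delta(1-x)=1$, and $\delta(x)/x^{1+\beta}$ extends to a positive continuous function on $[0,\infty)$. Define

$$\mathcal L(B)=B(1)-2\int_0^1\delta^2(x)B'(x)\,dx.$$

**LEMMA 2.3.** *If $B$ is continuous and convex on $(0,1]$ and $0\le B(x)\le x^{-\beta}$, then*

$$\mathcal L(B)\le\mathcal L(B^*)=B^*(1)+\int_0^1\frac{w(x)w(1-x)}{w(x)+w(1-x)}\,dx=G_\beta.\tag{2.2}$$

PROOF. Integration by parts gives $\mathcal L(B)=2\int_0^1(\delta^2)'B-B(1)$. Bound $B$ on $[z,1]$ by its chord, and let $\mu$ be the mean value of $2\delta^2$ on $[z,1]$. We obtain

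$$\mathcal L(B)\le2\int_0^z(\delta^2)'B+\{\mu-2\delta^2(z)\}B(z)+(1-\mu)B(1),$$

with equality for $B^*$. Since $\delta$ is nondecreasing, $B^*$ maximizes the first two terms. Also

$$(1-z)(\mu-1)=-\tfrac12(1-2z)+z(2J-1)=2Jz-\tfrac12\ge0.$$

So the last term is never positive. It vanishes for $B^*$, because either $z=1/(4J)$ and $\mu=1$, or $z=\beta/(1+\beta)$ and $B^*(1)=0$. This proves the inequality.

The first equality in (2.2) follows by symmetrizing in $x$ and $1-x$. With $J_1=\int_0^1(1+y^{1+\beta})^{-1}dy$, the integral in (2.2) is $\beta z^{-\beta}\{2J_1-1+1/(2z)\}$, while $B^*(1)=z^{-\beta}(1+\beta-\beta/z)$. Integrating the derivative of $y/(1+y^{1+\beta})$ gives $1+2\beta J_1=2(1+\beta)J$, and the second equality follows. QED.

PROOF OF THEOREM 2.1. *Lower bound.* Fix $\varepsilon\in(0,z)$ and $h_0,h_1\in\mathcal F$ with $\|h_0-h_1\|\ge(1-\varepsilon)D$. Obtain $B_\varepsilon$ from $B^*$ by replacing it on $[0,\varepsilon]$ by its tangent at $\varepsilon$. Use spells with

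$$b(k)=(1-\varepsilon)cn^{-\beta}B_\varepsilon(k/n).$$

Under $\mathrm P_i$, $i=0,1$, give time $t$ the color $1-i$ if it is covered and the color $i$ otherwise. Given the colors, let the $X_t$ be independent, with density $h_j$ at times of color $j$.

The marginal densities $f^{(0)},f^{(1)}$ lie in $\mathcal F$ by convexity and tend to $h_0,h_1$. By Lemma 2.2, both sequences lie in $\mathcal P$ for large $n$.

Reveal the coloring $y$ of $\{1,\dots,n\}$, and let $p_i(y)$ be its probability under $\mathrm P_i$. Given $y$, the sample has the same law under both measures. Minimizing the average of the two risks for each $y$ gives

$$R_n\ge\tfrac12\|f^{(0)}-f^{(1)}\|^2\sum_y\frac{p_0(y)p_1(y)}{p_0(y)+p_1(y)}.\tag{2.3}$$

The mean number of spells meeting $\{1,\dots,n\}$ is $b(0)+(n-1)\{b(0)-b(1)\}\to0$. Up to a factor $1-o(1)$, the covered part of $\{1,\dots,n\}$ is therefore

* empty with probability 1;
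* the whole set with probability at least $b(n-1)$;
* its first $k$ elements, $1\le k<n$, with probability at least $b(k-1)-b(k)$, and likewise its last $k$ elements.

Each term of (2.3) increases with $p_0$ and $p_1$. Keep the two constant colorings and the $2(n-1)$ colorings with one change. With $w_\varepsilon=\min\{w,w(\varepsilon)\}$, a Riemann sum gives

$$\liminf\frac{R_n}{cn^{-\beta}}\ge(1-\varepsilon)^3D^2\Big\{B^*(1)+\int_0^1\frac{w_\varepsilon(x)w_\varepsilon(1-x)}{w_\varepsilon(x)+w_\varepsilon(1-x)}\,dx\Big\}.$$

By (2.2), the right side tends to $G_\beta D^2$ as $\varepsilon\to0$.

*Preliminary estimates.* Since $\beta<\beta_0$, there is $\sigma>1/2$ with $\rho=(1+\beta)(1+\sigma/s)<2$. Give coefficient sequences the Hilbert norm

$$|u|^2=\sum_j(1+\omega_j)^{-2\sigma}u_j^2.$$

By (1.2), summed over dyadic ranges, the sequences $(\phi_j(x))_j$ are uniformly bounded in this norm. The $L^2$ closure $\bar{\mathcal F}$ is convex, and compact in both norms. For $g,f\in\bar{\mathcal F}$ and $\omega\ge1$ we have $\|g-f\|^2\le C(\omega^{2\sigma}|g-f|^2+\omega^{-2s})$. Hence $\|g-f\|\le C|g-f|^{s/(s+\sigma)}$.

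Fix an integer $M\ge7$ and $\eta>0$, and put $m=\lfloor n/M\rfloor$. For $i\in\mathbb Z$, let $g_i$ be the $|\cdot|$-projection on $\bar{\mathcal F}$ of the empirical coefficients of the run $X_{(i-1)m+1},\dots,X_{im}$. Put $e_i=\min(\|g_i-f\|,\eta)$. The projection does not increase the $|\cdot|$-distance to $f$, so Lemma 2.1 gives

$$\mathrm P(\|g_i-f\|>y)\le Cm^{-\beta}y^{-\rho},\qquad\mathrm Ee_i^2\le Cm^{-\beta}\eta^{2-\rho}.\tag{2.4}$$

*The estimate.* Put $d_k=\delta((k-3)/(M-6))$, so that $d_k+d_{M-k}=1$. Let $T$ be the largest $t\le M$ such that $\|g_i-g_M\|\le2\eta$ for all $M-t<i\le M$. Define

$$\tilde f=d_{M-T}\,g_1+d_T\,g_M.\tag{2.5}$$

Call $i\in\mathbb Z$ *bad* if $\|g_i-f\|>\eta$. Link bad indices at distance less than $M$. The smallest interval of integers containing a connected class of bad indices is called a *span*. Distinct spans are at distance at least $M$, so at most one meets $\{1,\dots,M\}$.

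Put $W=1$ if a span contains $\{1,\dots,M\}$. Put $W=d_k$ if a span meets this set in exactly its first $k$ or exactly its last $k$ elements, $1\le k<M$. Otherwise put $W=0$. We claim that

$$\|\tilde f-f\|\le DW+3(e_1+e_M).\tag{2.6}$$

This is clear if a span contains both 1 and $M$, or if neither is bad. Two cases remain.

* Index 1 is bad and its span ends at $k<M$. Then $k+1,\dots,M$ are not bad, so $T\ge M-k$. The error is at most $Dd_k+e_M$.
* Index $M$ is bad and its span begins at $M-k+1>1$. If $T\le k$, the error is at most $e_1+Dd_k$. If $T>k$, then $g_M$ is within $2\eta$ of $g_{M-k}$, and $M-k$ is not bad. Thus $\|g_M-f\|\le3\eta=3e_M$.

This proves (2.6).

*The risk.* Now let $b(k)$ denote the probability that $0$ and $k$ lie in a common span. By stationarity, $b(k-1)-b(k)$ is the probability that a span of length at least $k$ ends at a given index. It is also the probability that such a span begins there. Hence $b$ is convex and nonincreasing, and

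$$\mathrm EW^2=b(M-1)+2\sum_{k=3}^{M-1}d_k^2\{b(k-1)-b(k)\}.\tag{2.7}$$

If $0$ and $k$ lie in a common span, there are bad indices in both $(-M,0]$ and $[k,k+M)$. Each of these two events has probability $O(n^{-\beta})$ by (2.4). Therefore

$$b(k)\le a((k-1)m+1)+O(n^{-2\beta}),\qquad k\ge1.$$

Put $N=M-3$, and let $B$ be piecewise linear with $B(i/N)=b(i+2)$, $0\le i\le N$. Then $B$ is convex, and on $(0,1]$

$$B(x)\le b(\lfloor Nx\rfloor+2)\le(1+o(1))(M/N)^\beta cn^{-\beta}x^{-\beta}.$$

Given $\varepsilon>0$, choose $M$ so large that $M/N\le1+\varepsilon$ and $\delta(xN/(M-6))\le(1+\varepsilon)\delta(x)$ on $[0,1]$. The difference $b(k-1)-b(k)$ is the integral of $-B'$ over $[(k-3)/N,(k-2)/N]$, and on this interval $d_k\le(1+\varepsilon)\delta(x)$. By (2.7) and Lemma 2.3,

$$\mathrm EW^2\le(1+\varepsilon)^2\mathcal L(B)\le(1+o(1))(1+\varepsilon)^3G_\beta cn^{-\beta}.$$

Minkowski's inequality, (2.4) and (2.6) now give

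$$\limsup(n^\beta R_n)^{1/2}\le D\{(1+\varepsilon)^3G_\beta c\}^{1/2}+CM^{\beta/2}\eta^{1-\rho/2}.$$

Let $\eta\to0$ and then $\varepsilon\to0$. QED.

The next theorem shows that (2.1) does not extend to $\beta>\beta_0$. Let $x_n$ be the least positive integer $x$ with $x^2\ge n\Sigma(x)$.

**THEOREM 2.2.** *Assume (1.2). There is an estimate, not depending on the mixing numbers, such that for $n\ge9$ and every strictly stationary sequence with $f\in\mathcal F$,*

$$\mathrm E\|\tilde f-f\|^2\le C\{(x_n/n)^{4s/p}+\alpha(\lfloor n/9\rfloor)\}.\tag{2.8}$$

*If $0<\beta<1$ and $\beta\ge\beta_0$, then $R_n=O(n^{-4s\beta/((1+\beta)p)})$. For (T) and (H) this is the exact order of $R_n$.*

*Remark 2.2.* If $\sum\alpha(k)<\infty$, then $x_n=O(n^{1/2})$ and $\alpha(n)=o(1/n)$. Thus (2.8) contains the rate (1.4).

Some notation for (T) and (H) is needed here and in Section 3. Put

$$[g]=\sup_{q\ge1}\omega_q^s\Big(\sum_{j\ge q}\langle g,\phi_j\rangle^2\Big)^{1/2},$$

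so that (1.3) reads $[f]^2\le L$. The density $f_0=\phi_0/\int\phi_0$, which is uniform or standard normal, has $[f_0]=0$.

We have $\mathcal H\phi_j=\omega_j^2\phi_j$, where $\mathcal Hg=-g''$ for (T) and $\mathcal Hg=-g''+x^2g$ for (H). Let $g$ be smooth with compact support inside $S$, and let $2k\ge s$. By Parseval's identity,

$$\|g\|\le A,\quad\|\mathcal H^kg\|\le A\lambda^{2k}\quad\Longrightarrow\quad[g]\le A\lambda^s.\tag{2.9}$$

In particular, a fixed smooth compactly supported density, rescaled by a small factor $h$ about an interior point of $S$, has seminorm $O(h^{-p/2})$.

PROOF OF THEOREM 2.2. We use the standard median-of-means device. Group the coefficients according to $2^l\le\max(\omega_j,1)<2^{l+1}$, $l\ge0$. The true vector of group $l$ has norm at most $r_l=C2^{-ls}$.

Take five runs of length $m=\lfloor n/9\rfloor$, separated by gaps of length $m$. Among the five empirical vectors of group $l$, select the one that is the center of the smallest ball containing three of them. Project it on the ball of radius $r_l$ about zero. The error is at most $2r_l$. It is at most $3y$ if three of the five vectors are within $y$ of the truth.

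The ratio $\Sigma(k)/k$ is nonincreasing over integers, so Lemma 2.1 gives $\mathrm P(\|S_m\|>x)\le Cx_n/x$. By (1.2), one vector therefore errs by more than $y$ with probability at most $Cy_l/y$, where $y_l=2^{l/2}x_n/n$. Three do so with probability at most $C\{(y_l/y)^3+\alpha(m)\}$. The mean square error of group $l$ is thus at most

$$C\{\min(y_l^2,r_l^2)+r_l^2\alpha(m)\}.$$

Summation gives (2.8). For $\beta<1$ we have $x_n=O(n^{1/(1+\beta)})$ on $\mathcal P$, and the bound on $R_n$ follows.

For the lower bound use spells of the single length $l=\lceil n^{1/(1+\beta)}\rceil$, with $\nu_l=\varepsilon/n$. Lemma 2.2 applies for small fixed $\varepsilon$ and large $n$. Draw $X_t$ from a rescaled density $g_h$ as above at covered times, and from $f_0$ at other times. The marginal is $f_0+\mu(g_h-f_0)$ with $\mu\asymp n^{-\beta/(1+\beta)}$.

This marginal lies in $\mathcal F$ if $h=C\mu^{2/p}$ with $C$ large. Its squared distance from $f_0$ is then of order $\mu^2/h\asymp\mu^{4s/p}$. With probability at least $e^{-2\varepsilon}$ no spell meets the sample, and the observations are then independent with density $f_0$. So no estimate has risk $o(\mu^{4s/p})$ under both this sequence and the independent one. QED.

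## 3. Harmonic mixing and linear estimates

In this section the basis is (T) or (H). For $v>0$ put

$$\Lambda(y)=\frac1{1+y^p},\qquad\Omega=\Omega(v)=\Big(\frac{2\pi sL}v\Big)^{1/p},$$

$$\Psi(v)=\frac{v\Omega}\pi\int_0^\infty\Lambda(y)\,dy=\frac{(2\pi sL)^{1/p}}{p\sin(\pi/p)}\,v^{2s/p}.\tag{3.1}$$

This is the Pinsker-type risk of a tail class at noise variance $v$; compare [11].

**THEOREM 3.1.** *For (T) and (H), all $s,L>0$, and $a(k)\sim c/k$,*

$$R_n\sim\Psi(cn^{-1}\ln n).$$

Call an estimate *linear* if it equals $n^{-1}\sum_t\Theta_n(X_t)$ for a nonrandom bounded measurable map $\Theta_n:S\to L^2$. This includes (1.1) and kernel estimates. Let $R_n^{\rm lin}$ be the minimax risk over $\mathcal P$ among linear estimates, and put

$$A_n=\frac{2cn^{-\beta}}{(1-\beta)(2-\beta)}\quad(\beta<1),\qquad A_n=\frac{2c\ln n}n\quad(\beta=1).$$

**THEOREM 3.2.** *For (T) and (H), all $s,L>0$, and $0<\beta\le1$, we have $R_n^{\rm lin}\sim\Psi(A_n)$.*

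*Remark 3.1.* The rates (1.5) are therefore the best possible for linear estimates. For $\beta=1$ we get $R_n^{\rm lin}/R_n\to2^{2s/p}$. For $\beta<1$ the ratio grows as a power of $n$, by Section 2. This contrasts with Pinsker's theorem, in which linear estimates are asymptotically minimax.

The upper bounds rest on a sharp variance inequality. Note that $A_m\sim2m^{-1}\sum_{k<m}(1-k/m)a(k)$. Even for real variables, the usual covariance bound $4\alpha(k)$ would give only $4A_m$.

**LEMMA 3.1.** *Let $S_m$ be as in Lemma 2.1, with $\alpha\le a$ and $0<\beta\le1$. Then $\mathrm E\|S_m/m\|^2\le(1+o(1))A_m$, where the remainder depends only on $a$.*

PROOF. Put $V(m)=\mathrm E\|S_m\|^2$. By (1.6), $V(m)\le Cm^2A_m$.

Let $U,U'$ be the averages of $\xi_t$ over two runs of length $l$ at distance $k$. Split each according to whether its norm exceeds $\varepsilon$. By (1.6), the covariances involving a small part total at most $2C_0\varepsilon a(k)$. The two large parts have equal means and norms at most 1, so their covariance is at most $\mathrm P(\|U\|>\varepsilon,\|U'\|>\varepsilon)$. Mixing and Chebyshev's inequality give

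$$\mathrm E\langle U,U'\rangle\le(1+2C_0\varepsilon)a(k)+C\varepsilon^{-4}A_l^2.$$

Here $A_l^2=o(l^{-\beta})$ and $\varepsilon$ is arbitrary.

Fix $M$ and divide $\{1,\dots,m\}$ into $M$ runs of length $l=\lfloor m/M\rfloor$ and fewer than $M$ remaining terms. By (1.6), the remaining terms contribute $O(mA_m)=o(m^{2-\beta})$ to $V(m)$. Sums over adjacent runs have covariance at most $C_0\sum_{k<2l}ka(k)\le Cl^{2-\beta}$. Hence

$$V(m)\le MV(l)+CMl^{2-\beta}+2cl^{2-\beta}\sum_{i=1}^{M-1}(M-i)i^{-\beta}+o(m^{2-\beta}),\tag{3.2}$$

with $C$ independent of $M$.

If $\beta<1$, use $V(l)\le Cl^{2-\beta}$, divide by $m^{2-\beta}$, and let $m\to\infty$ and then $M\to\infty$. The resulting bound is $2c\int_0^1(1-x)x^{-\beta}dx$, as required.

If $\beta=1$, (3.2) gives $V(m)/m\le V(l)/l+2c\ln M+C$ for large $m$. Iteration yields $V(m)/m\le(2c+C/\ln M)\ln m+O(1)$, and $M$ is arbitrary. QED.

We next prepare the estimates. For both bases,

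$$\sup_x\sum_{\omega_j\le\omega}\phi_j^2(x)\le(1+o(1))\,\omega/\pi,\qquad\omega\to\infty.\tag{3.3}$$

This is immediate for (T). For (H) the order is known; see [4]. To get the constant, use the Christoffel–Darboux formula in the form

$$2\sum_{j<q}\phi_j^2+\phi_q^2=(\phi_q')^2+(2q+1-x^2)\phi_q^2.$$

The right side has derivative $-2x\phi_q^2$, so it is largest at zero. For even $q$ its value there is $(2q+1)\pi^{-1/2}2^{-q}\binom q{q/2}\sim2\omega_q/\pi$. This proves (3.3).

Let $v\to0$, and define

$$\Delta^2=\frac\Omega\pi\int_0^\infty\Lambda^2,\qquad\Phi(x)=\Delta^{-1}\sum_j\Lambda(\omega_j/\Omega)\phi_j(x)\phi_j\in L^2,\qquad\mu=\mathrm E\Phi(X_0).$$

By (3.3) and partial summation,

$$\sup_x\|\Phi(x)\|\le1+o(1),\qquad\|\mu\|\le\|f\|/\Delta=O(\Omega^{-1/2}).\tag{3.4}$$

Partial summation and (1.3) give

$$\|\Delta\mu-f\|^2\le2sL\int_0^\infty\{1-\Lambda(\omega/\Omega)\}^2\omega^{-p}d\omega+O(\Omega^{-2p}).$$

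The main term equals $(v\Omega/\pi)\int_0^\infty\Lambda(1-\Lambda)$. Hence

$$\|\Delta\mu-f\|^2+\Delta^2v\le(1+o(1))\Psi(v).\tag{3.5}$$

The lower bounds use localized trigonometric perturbations, in the manner of Golubev [13], and the van Trees inequality [12]. Suppose a real parameter has a smooth compactly supported prior density with Fisher information $\mathcal I_0$, and a regular model has information at most $\mathcal I$. The inequality states that the Bayes mean square error is at least $1/(\mathcal I+\mathcal I_0)$. Our models are regular: their likelihoods are positive polynomials in the parameter, and their scores have mean zero.

Let $v=v_1+\dots+v_K\to0$, with $K$ fixed and all $v_i>0$. Let $I_i=(x_i,x_i+h_i)$ be disjoint intervals in a fixed bounded part of $S$, with $h_i\Omega\to\infty$. Call $u=\sum u_i$ *small* if

$$u_i\in C_c^\infty(I_i),\qquad\int u_i=0,\qquad|u_i|\le(\Omega v_i/h_i)^{1/2}\ln\Omega.\tag{3.6}$$

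**LEMMA 3.2.** *Let $[f_*]\to0$. Suppose that for each small $u$ the function $f_*+u$ is a density and an observation with law $\mathrm P_u$ is given. Suppose also that, along every segment $u+\xi\psi$ of small functions with $\psi$ supported in $I_i$, the model is regular with information at most $(1+o(1))\|\psi\|^2h_i/v_i$, uniformly. Then the minimax risk for estimating $f_*+u$, over small $u$ with $f_*+u\in\mathcal F$, is at least $(1-o(1))\Psi(v)$.*

PROOF. Fix $\varepsilon\in(0,1)$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi>1-\varepsilon$. Put $\chi_i(x)=\chi((x-x_i)/h_i)$. For the integers $l$ such that $\lambda_{il}=\pi l/h_i\in[\varepsilon\Omega,\Omega/\varepsilon]$, define on $I_i$

$$e_{il}(x)=(2/h_i)^{1/2}\cos\lambda_{il}(x-x_i),\qquad\psi_{il}=-\lambda_{il}^{-2}(\chi_ie_{il}')'=\chi_ie_{il}-\lambda_{il}^{-2}\chi_i'e_{il}',$$

and extend both by zero. The $e_{il}$ are orthonormal, as are the $e_{il}'/\lambda_{il}$, and $\int\psi_{il}=0$. Since $h_i\Omega\to\infty$, we have uniformly

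$$\|\psi_{il}\|\le1+o(1),\qquad\langle\psi_{il},e_{il}\rangle\to\int\chi,\qquad\Big\|\sum c_{il}\psi_{il}\Big\|^2\le C\sum c_{il}^2,\tag{3.7}$$

$$\|(\mathcal H-\lambda_{il}^2)\psi_{il}\|=o(\Omega^2),\qquad\|\mathcal H^k\psi_{il}\|\le C_k\Omega^{2k}.\tag{3.8}$$

Let the $\zeta_{il}$ be independent, with mean 0, variance 1, and a common smooth density supported on a compact interval and having information at most $1+\varepsilon$. A smoothly truncated normal density will do. Take the prior

$$u=\sum\sigma_{il}\zeta_{il}\psi_{il},\qquad\sigma_{il}^2=(1-\varepsilon)(v_i/h_i)(\Omega/\lambda_{il})^p.$$

By the definition of $\Omega$ and a Riemann sum, for fixed $t>0$,

$$\Omega^{2s}\max\sigma_{il}^2\to0,\qquad\Omega^{2s}\sum_{\lambda_{il}\ge t\Omega}\sigma_{il}^2\le(1-\varepsilon+o(1))Lt^{-2s}.\tag{3.9}$$

*The tail condition.* Put $Z(t)=\Omega^{2s}\sum_{\omega_j\ge t\Omega}\langle u,\phi_j\rangle^2$, so that $[u]^2\le\sup_tt^{2s}Z(t)$. If $t'<t$ and $\lambda_{il}\le t'\Omega$, then $\sum_{\omega_j\ge t\Omega}\langle\psi_{il},\phi_j\rangle^2\to0$ uniformly, by (3.8). Hence (3.7) and (3.9) give

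$$\limsup\mathrm EZ(t)\le(1-\varepsilon)Lt^{-2s}.$$

They also show that the nonnegative quadratic form $Z(t)$ in the $\zeta_{il}$ has bounded trace and operator norm tending to zero. So $\operatorname{Var}Z(t)\to0$.

Small $t$ are controlled by $Z(0)\le C$. For large $t$ take $4k>2s$. Then $Z(t)\le t^{-4k}\Omega^{2s-4k}\|\mathcal H^ku\|^2$, and the factor after $t^{-4k}$ has bounded mean. On the remaining compact range use a finite grid and the monotonicity of $Z$. It follows that $[u]^2\le(1-\varepsilon/2)L$ with probability tending to one.

*Smallness.* We have $\sum_l\sigma_{il}^2\|\psi_{il}\|_\infty^2\le C\Omega v_i/h_i$ and $|u_i'|\le C\Omega^2v_i^{1/2}$. Apply Hoeffding's inequality on a grid of mesh $\Omega^{-2}$. It shows that (3.6) holds with half the stated bound, with probability tending to one.

*The Bayes risk.* Changing one $\zeta_{il}$ within its support changes $[u]$ by $o(1)$, by (2.9), (3.8) and (3.9). It changes $u_i$ by $O(v_i^{1/2}/h_i)=o((\Omega v_i/h_i)^{1/2})$. Let $E_{il}$ be the event that $u$ is small and $f_*+u\in\mathcal F$ for every value of $\zeta_{il}$. This event depends only on the other variables, and its probability tends to one uniformly in $i,l$.

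Condition on those variables. The coefficient $\langle f_*+u,e_{il}\rangle$ is affine in $\sigma_{il}\zeta_{il}$, with slope eventually above $1-\varepsilon$. On $E_{il}$, the van Trees inequality bounds the mean square error of any estimate of it from below by

$$\frac{(1-\varepsilon)^2}{(1+o(1))h_i/v_i+(1+\varepsilon)\sigma_{il}^{-2}}\ge(1-o(1))\frac{(1-\varepsilon)^3}{1+\varepsilon}\,\frac{v_i}{h_i}\,\Lambda(\lambda_{il}/\Omega).$$

By Bessel's inequality, the minimax risk is at least the sum of these bounds weighted by $\mathrm P(E_{il})$. This sum is asymptotic to

$$\frac{(1-\varepsilon)^3}{1+\varepsilon}\,\frac{v\Omega}\pi\int_\varepsilon^{1/\varepsilon}\Lambda.$$

Let $\varepsilon\to0$. QED.

PROOF OF THEOREM 3.1. *Upper bound.* Take $v=cn^{-1}\ln n$, $m=\lceil n^{1/2}\ln n\rceil$ and $\eta=(\ln n)^{-1/4}$. The sample contains $M\sim n/m$ runs of length $m$, separated by gaps of length $\lceil n^{1/2}\rceil$. Let $Y_i$ be the average of $\Phi(X_t)$ over run $i$, and define

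$$Y_i'=Y_i\,1(\|Y_i\|\le\eta),\qquad\tilde f=\frac\Delta M\sum_{i=1}^MY_i'.\tag{3.10}$$

By (3.4) and Lemma 3.1,

$$\mathrm E\|Y_i-\mu\|^2\le(1+o(1))A_m=(c+o(1))\,m^{-1}\ln n.$$

For large $n$ we have $\|\mu\|\le\eta/2$. Hence $\|Y_i'-\mu\|\le\|Y_i-\mu\|$ and $\|Y_i-Y_i'\|\le4\eta^{-1}\|Y_i-\mu\|^2$. The second inequality gives

$$\|\mathrm EY_i'-\mu\|^2=O(\eta^{-2}n^{-1})=o(v).$$

By (1.6), the covariances of $Y_i'$ with the other $Y_j'$ total at most $C\eta^2(n^{-1/2}+m^{-1}\ln n)=o(m^{-1}\ln n)$. So the integrated variance of $\tilde f$ is at most $(1+o(1))\Delta^2v$. The norm of its bias is at most $\|\Delta\mu-f\|+o(\Delta v^{1/2})$. Now (3.5) gives the upper bound.

*Lower bound.* Spells of all lengths up to nearly $n^{1/2}$ must contribute. Longer spells are fewer, so their marks will be confined to narrower intervals.

Fix $\varepsilon\in(0,1)$. Choose $0<\kappa_0<\dots<\kappa_K<1/2$ with $\kappa_K-\kappa_0\ge(1-\varepsilon)/2$, spaced so finely that $1-2\kappa_{i-1}<p(1-2\kappa_i)$. We can then choose $\rho_i>0$ with

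$$2\kappa_i-1+1/p<\rho_i<2\kappa_{i-1}/p.\tag{3.11}$$

Put $h_i=n^{-\rho_i}$ and $x_i=i/(K+1)$. Let $g_i(x)=h_i^{-1}g((x-x_i)/h_i)$, where $g$ is a smooth compactly supported density with $g\ge1-\varepsilon$ on $(0,1)$.

Let class $i$ consist of the lengths $l\in(n^{\kappa_{i-1}},n^{\kappa_i}]$. With $c'=(1-\varepsilon)c$, take $\nu_l=2c'l^{-3}$ in these classes and $\nu_l=0$ otherwise. Then $b(0)\to0$. Also $b(k)\le c'/k$, because $2l^{-3}$ is at most the second difference of $1/l$. So Lemma 2.2 applies. Define

$$\tau_i=e^{-b(0)}\sum_{l\text{ in class }i}l^2\nu_l\sim2c'(\kappa_i-\kappa_{i-1})\ln n,\qquad v_i=(1-\varepsilon)\tau_i/n.$$

With $v=\sum v_i$ we have $\Omega\asymp(n/\ln n)^{1/p}$, and $h_i\Omega\to\infty$ by (3.11).

For small $u$, give a spell of length $l$ in class $i$ a mark with density $g_i+lu_i/\tau_i$. This is a density for large $n$, since on $I_i$

$$\frac{l|u_i|}{\tau_ig_i}\le Cn^{\kappa_i}(h_i\Omega v_i)^{1/2}\to0$$

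by the left inequality of (3.11). If exactly one spell covers $t$, let $X_t$ be its mark. Otherwise draw $X_t$ independently from $f_0$.

A given time is covered by a spell of length $l$ and by no other spell with probability $e^{-b(0)}l\nu_l$. The marginal density is therefore $f_*+u$, where

$$f_*=f_0+\sum_i\mu_i(g_i-f_0),\qquad\mu_i=e^{-b(0)}\sum_{l\text{ in class }i}l\nu_l=O(n^{-\kappa_{i-1}}).$$

The right inequality of (3.11) gives $[f_*]\le C\sum\mu_ih_i^{-p/2}\to0$.

Reveal all marked spells meeting $\{1,\dots,n\}$, together with the draws from $f_0$. Only the law of the marks depends on $u$. The information in a direction $\psi$ supported in $I_i$ is

$$\sum_{l\text{ in class }i}(n+l-1)\nu_l\frac{l^2}{\tau_i^2}\int\frac{\psi^2}{g_i+lu_i/\tau_i}\le(1+o(1))\|\psi\|^2\frac{h_i}{v_i}.$$

Lemma 3.2 gives $R_n\ge(1-o(1))\Psi(v)$, and $v\ge(1-o(1))(1-\varepsilon)^3cn^{-1}\ln n$. Let $\varepsilon\to0$. QED.

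PROOF OF THEOREM 3.2. For the upper bound take $v=A_n$ and $\Theta_n=\Delta\Phi$, and apply (3.4), (3.5) and Lemma 3.1.

For the lower bound, first consider $N$ independent observations. Take $f_*=f_0$, fixed intervals with $\sum h_i\inf_{I_i}f_0\ge1-\varepsilon$, and $v_i=N^{-1}h_i\inf_{I_i}f_0$. Small functions tend to zero uniformly, and the information is $N\int\psi^2/(f_0+u)$. So Lemma 3.2 applies. Letting $\varepsilon\to0$, we find that the minimax risk over $\mathcal F$ is at least $(1-o(1))\Psi(1/N)$.

Now use spells with $b(k)=c'(k+k_0)^{-\beta}$, where $c'<c$ and $k_0$ is large. Given $f\in\mathcal F$, let all marks have density $f$. Let $X_t$ be the mark if exactly one spell covers $t$, and an independent draw from $f$ otherwise. By Lemma 2.2 this sequence lies in $\mathcal P$. For $k\ge1$,

$$\mathrm P(X_0=X_k)=b(k)e^{b(k)-2b(0)}.$$

Given the spells, the times fall into groups carrying independent values with density $f$. A linear estimate therefore has the same bias as under independence. Its integrated variance is $v'$ times that of $\Theta_n(X_0)$, where

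$$v'=n^{-2}\sum_{t,t'=1}^n\mathrm P(X_t=X_{t'})\sim e^{-2b(0)}(c'/c)A_n.$$

The number $v'$ does not depend on $f$. For every $f$, the risk is thus at least that of the average of $\Theta_n$ over $N=\lceil1/v'\rceil$ independent observations. Hence $R_n^{\rm lin}\ge(1-o(1))\Psi(v')$. Let $k_0\to\infty$ and then $c'\to c$. QED.

## 4. Concluding remarks

(i) The proof of Theorem 2.1 uses only convexity, (1.2) and (1.3). So (2.1) also holds for every convex subclass of $\mathcal F$ with positive diameter, even a segment, with $D$ the diameter of that subclass. For $\beta<\beta_0$ the risk comes from rare samples in which a fixed fraction of the observations is atypical.

(ii) The upper bounds of Section 2 do not require $S$ to be an interval. The pairs $(X_t,X_{t+1})$ have mixing numbers at most $\alpha(k-1)$ for $k\ge2$. These upper bounds therefore also apply to the bivariate density considered in [1], when its basis and coefficients satisfy (1.2) and (1.3). We do not claim matching lower bounds for that problem.

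(iii) The estimates attaining the exact constants are not adaptive. Estimate (2.5) uses $\mathcal F$ and $\beta$ but not $c$, and estimate (3.10) uses $s$, $L$ and $c$.

(iv) For $\beta_0\le\beta<1$ only the order of $R_n$ has been determined, for (T) and (H). Whether the normalized risk converges in this range, and to what limit, is not settled here.

## REFERENCES

[1] Ahmad, I. A. (1982). Integrated mean square properties of density estimation by orthogonal series methods for dependent variables, *Ann. Inst. Statist. Math.*, A, **34**, 339–350.

[2] Butucea, C. and Neumann, M. H. (2005). Exact asymptotics for estimating the marginal density of discretely observed diffusion processes, *Bernoulli*, **11**, 411–444.

[3] Čencov, N. N. (1962). Estimation of an unknown density function from observations, *Dokl. Akad. Nauk SSSR*, **147**, 45–48.

[4] Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems, *J. Korean Statist. Soc.*, **47**, 273–296.

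[5] Cox, D. R. (1984). Long-range dependence: a review, in *Statistics: An Appraisal*, Iowa State University Press, 55–74.

[6] Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

[7] Dedecker, J. and Merlevède, F. (2015). Moment bounds for dependent sequences in smooth Banach spaces, *Stoch. Proc. Appl.*, **125**, 3401–3429.

[8] Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Statist.*, **11**, 981–1021.

[9] Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables, *Ann. Probab.*, **10**, 689–701.

[10] Efromovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable, *Problems Inform. Transmission*, **18**, 175–189.

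[11] Ermakov, M. (2017). On minimax nonparametric estimation of signal in Gaussian noise, arXiv:1710.00576.

[12] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

[13] Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$, *Problems Inform. Transmission*, **28**, 44–54.

[14] Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means, arXiv:2610.15974.

[15] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission*, **16**, 120–133.

[16] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin.

[17] Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107**, 467–492.
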